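# Multistability in games for harvesting a self-renewing resource: How many stable states can coexist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The survival of a common resource can depend on the initial state as well as on the game its harvesters play. Bairagya, Mondal, Chowdhury, and Chakraborty found bistability in a model that couples two types of harvesters, their total number, and a logistic resource whose renewal rate lies between the two harvesting rates. We determine how far this multistability can go when the same equations are written for $\mu$ types, each using one of the two rates. The largest possible number of coexisting linearly stable fixed points is of order $\mu2^\mu$ when the harvesters' carrying capacity is infinite, and of order $\mu^2 2^\mu$ when it is finite. We prove the upper bounds and construct games that attain them up to absolute constant factors. Both orders exceed the ceiling $2^\mu$ for matrix games. With finite carrying capacity, order $\mu2^\mu$ is possible even if the game has a unique evolutionarily stable strategy at every fixed resource level and population size. For two types the exact maxima are three and four, for infinite and finite carrying capacity respectively.

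## I. INTRODUCTION

Harvesters change the resource on which they live, and the changed resource alters which way of harvesting pays. The tragedy of the commons (TOC) [1] is therefore a question about a feedback loop. Replicator equations coupled to a resource [2,3] show that this loop can end in collapse, in a sustained resource, or in oscillations.

Bairagya *et al.* [4] added a second loop through the size of the harvester population, with birth and death rates that depend on the interacting types. They concentrated on a resource that renews faster than low harvesters consume it and more slowly than high harvesters do. They introduced the state space for $\mu$ types, analysed $\mu=2$, and found several kinds of bistability. They also observed that a finite carrying capacity permits outcomes that an infinite one forbids. It is natural to ask how many stable outcomes the model can hold at once, and how much the finite carrying capacity adds.

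Without feedback there is a simple ceiling. In a matrix game or a Lotka–Volterra system, each set of surviving types carries at most one isolated fixed point [5]. Exponentially many of these can be stable [6,7], but never more than $2^\mu$. The density games of Novak, Chatterjee, and Nowak [8] have the same equilibria as a matrix game. At the other extreme, general multiplayer interactions allow exponentially many fixed points on a single set of survivors [9,10]. To our knowledge, the count for the model of Ref. [4] has not been determined.

We show that each feedback loop raises the ceiling by a factor of order $\mu$, and that the raised ceiling is attained by stable states up to a constant factor. The difficulty is that only $O(\mu^2)$ rates are available. With them, a fixed fraction of all $2^\mu$ sets of survivors must each be given order $\mu^2$ fixed points, all feasible, uninvadable, and internally stable.

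Three known devices enter the construction. One is repeated folding of an interval, familiar from worst-case pivoting paths [11] and rectifier networks [12]. Another is the use of alternating terms on separated scales, as in the usual proof that Descartes' rule of signs is sharp. The third is Fisher and Fuller's stabilization by separated rates [13]. Our main step is to let the resource and the population size rescale the abundances of the folding types without changing which of them survive. The same types then supply both the exponential factor and the polynomial one.

## II. SETTING UP THE MODEL

### A. Mean-field equations

Let $x=(x_0,\dots,x_{\mu-1})$ be the type frequencies, $N$ the population size, and $n\in[0,1]$ the resource level. Some types harvest at rate $e_H$ and the others at rate $e_L$. We write $h$ for the total frequency of high harvesters. Throughout, the rates $e_L<r_b<e_H$ and the time-scale factor $\varepsilon>0$ are fixed but arbitrary. Put
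$$\kappa=\varepsilon(e_H-e_L),\qquad \sigma=\frac{r_b-e_L}{e_H-e_L}\in(0,1).$$
The equations of Ref. [4], with sums running over $\mu$ types, are
$$\dot N=N\,x\cdot Ux,\qquad \dot x_i=x_i[(Ux)_i-x\cdot Ux],\qquad \dot n=\kappa n[\sigma(1-n)-h],\tag{1}$$
where
$$U(n,N)=B(n)-ND,\qquad B(n)=(1-n)B^0+nB^1 .$$
The birth rates $b_{ij}(n)$, the entries of $B(n)$, are nonnegative.

*Finite carrying capacity* means that all entries $d_{ij}$ of $D$ are positive. *Infinite carrying capacity* means that $D=0$ and the equation for $N$ is dropped. A *game* is a choice of these matrices and of the set of high harvesters.

### B. Stable states

A matrix is *Hurwitz* if all its eigenvalues have negative real part. A *stable state* is a fixed point of Eq. (1) whose Jacobian, taken on the hyperplane $\sum_i x_i=1$, is Hurwitz. Its *support* is the set of types present.

A fixed point with $N=0$ has the eigenvalue $x\cdot B(n)x\ge0$, so stable states have $N>0$. A fixed point with $n=0$ has the eigenvalue $\kappa(\sigma-h)$. Hence every stable state satisfies
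$$h\ne\sigma,\qquad n=\nu(h)\equiv\max\{0,\,1-h/\sigma\}.$$
As in Ref. [4], there are three classes:

1. Realization of the TOC: $n=0$ and $h>\sigma$.
2. Complete prevention: $n=1$ and $h=0$.
3. Partial prevention: $0<n<1$ and $0<h<\sigma$.

The first two classes cannot share a support.

Since its Jacobian is invertible, a stable state is isolated even among the complex zeros of the vector field. We can therefore use the multihomogeneous Bézout theorem [14]: on $\mathbb{CP}^a\times\mathbb{CP}^b$, a system of $a+b$ polynomials of bidegree $(d,e)$ has at most
$$\binom{a+b}{a}d^ae^b\tag{2}$$
isolated common zeros.

### C. Reduction to the frequencies

Three lemmas reduce the construction of stable states to a check of signs. The first is the standard two-time-scale criterion.

**Lemma 1.** *Let $M_\eta\to M$ as $\eta\to0$, where $M$ is a $2\times2$ block matrix. Suppose that $M_{11}$ and the Schur complement $\Sigma=M_{22}-M_{21}M_{11}^{-1}M_{12}$ are Hurwitz. Then $L_\eta=\operatorname{diag}(I,\eta I)M_\eta$ is Hurwitz for all small $\eta>0$.*

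*Proof.* One group of eigenvalues of $L_\eta$ tends to the spectrum of $M_{11}$. Moreover,
$$\eta L_\eta^{-1}=M_\eta^{-1}\operatorname{diag}(\eta I,I)\longrightarrow M^{-1}\operatorname{diag}(0,I),$$
and the nonzero eigenvalues of the limit are those of $\Sigma^{-1}$. So the remaining eigenvalues of $L_\eta$ are $\eta(\lambda+o(1))$, with $\lambda$ in the spectrum of $\Sigma$. ∎

Call a function of $(x,n,z)$ *biaffine* if it is affine in $x$ for fixed $(n,z)$, and affine in $(n,z)$ for fixed $x$.

**Lemma 2.** *Let $g_0=0$, and let $g_1,\dots,g_{\mu-1}$ and $\zeta(x,n)$ be biaffine. Let $G_i(x)$ be $g_i$ evaluated at $n=\nu(h)$ and $z=\zeta(x,\nu(h))$. Take finitely many fixed points of*
$$\dot x_i=x_i\Big(G_i-\sum_kx_kG_k\Big)\tag{3}$$
*that have $h\neq\sigma$ and Hurwitz Jacobians. Then some game with finite carrying capacity has distinct stable states corresponding to them, with the same supports and classes. If the $g_i$ do not depend on $z$, the same holds with infinite carrying capacity.*

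*Proof.* On the simplex write $g_i=(Wx)_i$, with $W(n,z)=W^0+nW^1+zW^2$, and write $\zeta=\sum_jc_j(n)x_j$. Choose $K>\max_{j,n}|c_j(n)|$ and set
$$U_{ij}=K+c_j(n)-N+\eta W_{ij}(n,N-K).\tag{4}$$
The rates
$$b_{ij}(n)=K+c_j(n)+\eta W_{ij}(n,-K),\qquad d_{ij}=1-\eta W^2_{ij}$$
are positive for small $\eta>0$. With $z=N-K$ and $\bar g=\sum_kx_kg_k$, Eq. (1) gives
$$\dot z=(K+z)(\zeta-z+\eta\bar g),\qquad \dot x_i=\eta x_i(g_i-\bar g).$$

The vector field $(\dot n,\dot z,\dot x/\eta)$ extends smoothly to $\eta=0$. There, each chosen point gives a zero with $n=\nu(h)$ and $z=\zeta$. The $(n,z)$ block of its Jacobian is triangular with negative diagonal. The Schur complement of this block is the Jacobian of Eq. (3), so the whole Jacobian is invertible.

Apply the implicit function theorem in the invariant affine subspace where the absent types stay absent, and where $n=0$ if $h>\sigma$. It continues each zero to small $\eta$ with unchanged support and class. Lemma 1 shows that the continued points are stable states.

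If $z$ does not occur, use $U_{ij}=1+\eta W_{ij}(n)$ and omit $z$ from the argument. ∎

The same use of the implicit function theorem shows that stable states persist under small changes of the rates.

The *pivots* of a square matrix are the ratios of consecutive leading principal minors, starting with the first diagonal entry. For a Jacobian at a common zero, the $l$th pivot is found as follows. Solve the first $l-1$ equations for the first $l-1$ variables. Then differentiate the $l$th function in the $l$th variable, holding later variables fixed.

In all our examples the last type is the only high harvester. We use scaled variables $\xi=(\xi_1,\dots,\xi_{\mu-1})$, with $\xi_{\mu-1}=h$ and $x_i=\delta\xi_i$ for $1\le i\le\mu-2$. Given biaffine functions $f_i(\xi,n,z)$ and an affine function $\zeta(\xi)$, put
$$F_i(\xi)=f_i(\xi,\nu(h),\zeta(\xi)).$$
Call a point $\xi\ge0$ with $h<1$ and $h\ne\sigma$ *admissible* if:

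- $F_i=0$ whenever $\xi_i>0$, and $F_i<0$ whenever $\xi_i=0$;
- the matrix $M=(\partial F_i/\partial\xi_k)$, restricted to the positive coordinates in their given order, has negative pivots.

**Lemma 3.** *Take finitely many admissible points. For small $\delta>0$ and sufficiently rapidly decreasing $\lambda_1,\dots,\lambda_{\mu-1}>0$, they satisfy the hypotheses of Lemma 2 with $g_i=\lambda_if_i$.*

*Proof.* For small $\delta$, all the points have $x_0>0$. In the coordinates $X_i=x_i/x_0$, Eq. (3) reads $\dot X_i=\lambda_iX_iF_i$. Each absent type contributes the eigenvalue $\lambda_iF_i<0$.

For the present types use the coordinates $\ln X_i$. Their block of the Jacobian is $\Lambda MT$, where
$$\Lambda=\operatorname{diag}(\lambda_i),\qquad T=\Big(\frac{\partial\xi_i}{\partial\ln X_k}\Big)=\operatorname{diag}(\xi)\,(I-\mathbf 1x^{\mathsf T}).$$
Here indices run over the present types other than $0$. As $\delta\to0$, all their frequencies except $h$ tend to zero. Thus $T$ tends to an upper triangular matrix with positive diagonal. Right multiplication by such a matrix preserves the signs of all leading principal minors. We may therefore fix $\delta$ so that $MT$ has negative pivots at every chosen point.

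Now choose the $\lambda_i$ in order, as in Ref. [13]. Suppose that, at every point, the block of $\Lambda MT$ on the present indices below $i$ is Hurwitz. Where $i$ is present, its pivot is negative, so Lemma 1 makes the enlarged block Hurwitz for all small $\lambda_i$. One value of $\lambda_i$ serves all of the finitely many points. ∎

## III. RESULTS

We begin with infinite carrying capacity, where only the resource feeds back on the game. We then add the population size, and finally return to two types.

### A. Infinite carrying capacity

**Theorem 1.** *With infinite carrying capacity, every game has at most $\mu2^{\mu-1}$ stable states of partial prevention and at most $2^\mu-1$ other stable states. For $\mu\ge6$, some game has at least*
$$\Big\lfloor\frac{\mu-3}{2}\Big\rfloor\,2^{\mu-6}$$
*stable states of partial prevention.*

#### 1. Upper bound

Fix a support of size $k$. A stable state of partial prevention is an isolated solution of $k-1$ equalities between payoffs, together with
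$$\sigma(1-n)\sum_ix_i-h=0.\tag{5}$$
After homogenization these are $k$ equations of bidegree $(1,1)$ on $\mathbb{CP}^{k-1}\times\mathbb{CP}^1$. By Eq. (2) there are at most $k$ such states. Summing over supports gives $\sum_kk\binom\mu k=\mu2^{\mu-1}$.

For the other two classes the support determines $n$. The remaining equations are linear in $x$, so each support carries at most one such state.

#### 2. The example

Put $m=\mu-3$. After type $0$ come $m$ *chain types*, then a type $C$, and last the high harvester $H$. Their scaled variables are $\xi_1,\dots,\xi_m,s,h$.

Choose $p\ge1$ with $2p\le m$, and let $J=\{1,\dots,2p\}$. We regard $J$ as a union of $p$ *pairs* $\{k,k+1\}$ with $k$ odd. Set
$$u=1-n,\qquad q=2^{-m-3},\qquad \beta=\frac2{1-\sigma},$$
and define
$$y_j=\begin{cases}(1+q^{-2j}u)\,\xi_j,&j\in J,\\ \xi_j,&j\notin J,\end{cases}\qquad t_0=s-1,\qquad t_j=1+2t_{j-1}-4y_j .\tag{6}$$
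The functions to be used in Lemma 3 are
$$\begin{aligned}f_j&=t_{j-1}-y_j\qquad(1\le j\le m),\\ f_C&=t_m,\\ f_H&=u\Big[1+\sum_{j\in J}(-1)^jq^{-j}\xi_j\Big]-\alpha-\beta(h-\sigma u),\end{aligned}\tag{7}$$
where $\alpha\in(0,q^{2m})$ is chosen below. All of them are biaffine.

#### 3. Linear stability

Fix a set $S\subseteq\{1,\dots,m\}$ of odd size. We seek admissible points at which exactly the chain types in $S$ are present. For the moment hold $h$ fixed, and with it $u=1-\nu(h)\in[0,1]$.

For $j\in S$, the equation $f_j=0$ gives $y_j=t_{j-1}$, and hence $t_j=1-2t_{j-1}$. For $j\notin S$ we have $y_j=0$ and $t_j=1+2t_{j-1}$. The equation $f_C=t_m=0$ now determines every $t_j$ backwards:
$$t_{j-1}=\pm\tfrac12(1-t_j),\qquad\text{with the plus sign exactly when }j\in S.$$
Backward induction gives $|t_j|\le1-2^{-(m-j)}$. Therefore $t_{j-1}>0$ exactly when $j\in S$, and
$$\tau_j\equiv|t_{j-1}|\in[2^{-m},1).$$
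The numbers $\tau_j$ depend on $S$ but not on $u$. Consequently, for every $u\in[0,1]$, we have $s=1+t_0>0$, $\xi_j>0$ for $j\in S$, and $f_j=-\tau_j<0$ for $j\notin S$.

The chain block of the Jacobian is lower triangular with negative diagonal, so its pivots are negative. Once the chain equations are solved, $t_m$ is affine in $s$ with slope $(-1)^{|S|}2^m=-2^m$. This is the pivot of $C$.

It remains to choose $h$. Substituting $\xi_j=\tau_j/(1+q^{-2j}u)$ for $j\in S\cap J$ gives
$$F_H=\Phi_{S,J}(u)-\beta(h-\sigma u),\qquad u=\min\{h/\sigma,1\},$$
where
$$\Phi_{S,J}(u)=u-\alpha+\sum_{j\in S\cap J}(-1)^j\tau_j\frac{q^ju}{q^{2j}+u}.\tag{8}$$

As $S$ and $J$ range over subsets of $\{1,\dots,m\}$, the functions $\Phi_{S,J}+\alpha$ form a finite family of nonconstant rational functions that do not involve $\alpha$. Choose $\alpha\in(0,q^{2m})$ different from all their critical values. Then every positive zero of every $\Phi_{S,J}$ is simple.

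We claim that
$$\operatorname{sign}\Phi_{S,J}(q^{2k})=(-1)^k\qquad\text{for }k\in S\cap J.\tag{9}$$
At $u=q^{2k}$, the $j$th summand in Eq. (8) has modulus
$$\frac{\tau_j\,q^k}{q^{j-k}+q^{k-j}}.$$
For $j=k$ this is at least $2^{-m-1}q^k=4q^{k+1}$. The other summands have total modulus at most $2q^{k+1}/(1-q)<3q^{k+1}$. Also $|u-\alpha|\le q^{k+1}$. This proves Eq. (9).

Directly from Eq. (8), $\Phi_{S,J}(0)=-\alpha$ and $0<\Phi_{S,J}(1)<2$. We thus obtain admissible points of all three classes:

1. *Realization of the TOC.* Take $h=\sigma+\Phi_{S,J}(1)/\beta\in(\sigma,1)$. The last pivot is $-\beta$.
2. *Complete prevention.* Take $h=0$. Then $H$ is absent and $F_H=-\alpha<0$.
3. *Partial prevention.* Suppose a pair $\{k,k+1\}$ of $J$ lies in $S$. By Eq. (9), $\Phi_{S,J}$ is positive at $q^{2k+2}$ and negative at $q^{2k}$. Between these points it has a zero $u^*$ with negative derivative. Take $h=\sigma u^*$. The last pivot is $\Phi_{S,J}'(u^*)/\sigma<0$.

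Different sets $S$ give different supports, and different pairs give different values of $h$. Each pair lies in $2^{m-3}$ sets of odd size. Taking $p=\lfloor m/2\rfloor$ and applying Lemmas 2 and 3 proves Theorem 1. ∎

### B. Finite carrying capacity

Our main result is that the population size contributes a second factor of order $\mu$, and no more.

**Theorem 2.** *With finite carrying capacity, every game has at most $\mu(\mu+3)2^{\mu-3}$ stable states of partial prevention and at most $\mu2^{\mu-1}$ other stable states.*

*For $\mu\ge9$, put $\ell=\lfloor(\mu-4)/4\rfloor$. There is a single game with at least*

1. *$\ell\,2^{\mu-7}$ stable states that realize the TOC,*
2. *$\ell\,2^{\mu-7}$ stable states of complete prevention, and*
3. *$\ell^2\,2^{\mu-9}$ stable states of partial prevention.*

Thus one game attains the largest possible order in all three classes.

#### 1. Upper bound

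Since $N>0$, a stable state has $x\cdot Ux=0$. Hence $(Ux)_i=0$ for each of the $k$ types in its support.

For partial prevention, add Eq. (5). This gives $k+1$ equations of bidegree $(1,1)$ on $\mathbb{CP}^{k-1}\times\mathbb{CP}^2$, so there are at most $k(k+1)/2$ such states on the support. Summing,
$$\sum_k\binom\mu k\frac{k(k+1)}2=\mu(\mu+3)2^{\mu-3}.$$

In the other two classes the support fixes $n$. We are left with $k$ equations of bidegree $(1,1)$ on $\mathbb{CP}^{k-1}\times\mathbb{CP}^1$, and so with at most $k$ states. These bounds sum to $\mu2^{\mu-1}$.

#### 2. The example and its stability

Put $m=\mu-4$, and choose $p,p'\ge1$ with $2p+2p'\le m$. Keep the construction of Sec. III A, and let
$$J'=\{2p+1,\dots,2p+2p'\},$$
which is a union of $p'$ further pairs.

Insert a low harvester $Z$, with scaled variable $w$, between $C$ and $H$. Set $\zeta=w$. By Eq. (4), this makes the population size respond to the abundance of $Z$. For $j\in J'$, replace $y_j$ in Eq. (6) by $(1+q^{-2j}z)\xi_j$. Add to Eq. (7) the function
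$$f_Z=z\Big[1+\sum_{j\in J'}(-1)^jq^{-j}\xi_j\Big]-\alpha .$$
All the functions remain biaffine.

Fix $S$ of odd size, and hold $w>0$ and $h$ fixed. In terms of the $y_j$, the equations of the chain and of $C$ have not changed. We therefore get the same numbers $\tau_j$, the same inequalities for the absent chain types, and negative pivots through $C$.

After these equations are solved, the last two functions decouple:
$$F_Z=\Phi_{S,J'}(w),\qquad F_H=\Phi_{S,J}(u)-\beta(h-\sigma u).$$
The proof of Eq. (9) applies equally to $J'$. So each pair of $J'$ contained in $S$ gives its own positive zero $w^*$ of $F_Z$, with negative pivot $\Phi'_{S,J'}(w^*)$. Any such $w^*$ can be combined with any of the choices of $h$ listed in Sec. III A 3. The resulting points are admissible and distinct.

One prescribed pair lies in $2^{m-3}$ sets of odd size. Since $m\ge5$, two prescribed pairs lie in $2^{m-5}$ such sets. Lemmas 2 and 3 therefore give $p'2^{\mu-7}$ stable states in each of the first two classes, and
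$$pp'\,2^{\mu-9}\tag{10}$$
in the third. Taking $p=p'=\ell$ proves Theorem 2. ∎

In Eq. (4) we may take $K$ large and then $\eta$ small. The ratio of any two birth rates, and of any two death rates, is then as close to one as we please.

#### 3. Origin of the two factors

If $d_{ij}$ does not depend on $i$, then $N$ cancels from the frequency equations. So the second factor must come from differences between death rates. The appropriate measure of these differences is rank.

**Theorem 3.** *Let $\mu\ge9$, and let $3\le\rho_1,\rho_2\le\mu$ be integers. Consider games with finite carrying capacity such that $\operatorname{rank}(B^1-B^0)\le\rho_1$ and $\operatorname{rank}D\le\rho_2$. The largest number of stable states in such a game lies between $2^{-16}\rho_1\rho_22^\mu$ and $3\rho_1\rho_22^\mu$.*

*Proof.* On a support of size $k$, write the equations for partial prevention as $A(n,N)x=0$, where $A$ is a $(k+1)\times k$ matrix. The coefficient of $n$ in $A$ has rank at most $\rho_1+1$, and that of $N$ has rank at most $\rho_2$. Hence every $k\times k$ minor has degree at most $\rho_1+1$ in $n$ and at most $\rho_2$ in $N$.

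At a stable state the kernel of $A$ is one-dimensional, since otherwise the state would lie on a line of fixed points. So $(n,N)$ determines the state on this support. Moreover, $(n,N)$ is an isolated common complex zero of the minors. Indeed, kernel lines at other zeros converging to it would converge to the line through $x$, contradicting isolation of the state.

Divide the minors by their greatest common divisor, which does not vanish at an isolated common zero. Two generic linear combinations of the quotients are coprime. Equation (2) on $\mathbb{CP}^1\times\mathbb{CP}^1$ now gives at most $2(\rho_1+1)\rho_2$ states.

For $n\in\{0,1\}$, the same kernel argument makes $N$ an isolated zero of a determinant of degree at most $\rho_2$. Each support thus carries at most $(2\rho_1+3)\rho_2\le3\rho_1\rho_2$ stable states.

For the lower bound, use the preceding example. The rows of $B^1-B^0=\eta W^1$ lie in the span of $\mathbf 1$ and the coordinate vectors indexed by $J$. The same holds for $D$, with $J'$ in place of $J$. The two ranks are therefore at most $2p+1$ and $2p'+1$. Take
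$$p=\min\{\lfloor(\rho_1-1)/2\rfloor,\ell\},\qquad p'=\min\{\lfloor(\rho_2-1)/2\rfloor,\ell\}.$$
Then $p\ge\rho_1/11$ and $p'\ge\rho_2/11$, and Eq. (10) gives the claim. ∎

#### 4. Multistability without coordination

Multiple stable states are often attributed to coordination in the underlying game. The opposite situation is described by the condition
$$v\cdot U(n,N)v<0\qquad\text{for all }v\ne0\text{ with }\textstyle\sum_iv_i=0.\tag{11}$$
A matrix game with this property has a unique Nash equilibrium. That equilibrium is evolutionarily stable and attracts every interior orbit of the replicator equation [5,15].

**Theorem 4.** *For $\mu\ge6$, some game with finite carrying capacity satisfies Eq. (11) for all $n\in[0,1]$ and all $N>0$, and has at least $\lfloor(\mu-3)/2\rfloor2^{\mu-6}$ stable states.*

*Proof.* In the example of Sec. III A, set
$$\zeta=s,\qquad t_0=z-1,\qquad f_C=t_m+z-s.$$
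Substituting $z=s$ returns the original functions $F_i$, so the admissible points are unchanged.

With $(n,z)$ frozen, the matrix $A=(\partial f_i/\partial x_k)_{i,k\ge1}$ is now lower triangular. It does not depend on $z$. For $n\in[0,1]$ its entries are bounded, and its diagonal entries are at most $-\min\{1/\delta,\beta\}$.

The off-diagonal entries of $\Lambda^{1/2}A\Lambda^{-1/2}$ are $A_{ik}\sqrt{\lambda_i/\lambda_k}$ with $k<i$. Lemma 3 allows us to make them arbitrarily small. Then $\Lambda A$ has negative definite symmetric part for every $n\in[0,1]$. Finally, when $\sum_iv_i=0$, Eq. (4) gives
$$v\cdot Uv=\eta\sum_{i,k\ge1}v_i(\Lambda A)_{ik}v_k,$$
which proves Eq. (11). ∎

### C. Two types of harvesters

For the case analysed in Ref. [4], the maxima can be found exactly.

**Theorem 5.** *With one low-harvesting and one high-harvesting type, the largest number of stable states is three for infinite carrying capacity and four for finite carrying capacity.*

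#### 1. Upper bound

Let $h=x_1$. For finite carrying capacity put
$$b_i=(B(\nu(h))x)_i,\qquad d_i=(Dx)_i,\qquad E(h)=b_1d_0-b_0d_1.$$
Eliminating $n=\nu(h)$ and $N=x\cdot Bx/(x\cdot Dx)$ turns the right-hand side of the equation for $h$ into
$$\frac{h(1-h)E(h)}{x\cdot Dx}.\tag{12}$$

At a stable state, the $(n,N)$ block of the Jacobian is triangular with negative diagonal, and the full determinant is negative. The Schur complement, which is the derivative of (12), is therefore negative.

Distinct stable states have distinct values of $h$. Between two consecutive ones, $E$ is negative just after the first and positive just before the second. Thus $M$ stable states force at least $2M-3$ sign changes of $E$.

The function $E$ is continuous. It is a polynomial of degree at most three on $[0,\sigma]$ and at most two on $[\sigma,1]$. It changes sign at most five times, so $M\le4$.

For infinite carrying capacity, eliminating $n$ gives $h(1-h)E(h)$ with $E=b_1-b_0$. The two degrees are now at most two and one, and the same argument gives $M\le3$.

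#### 2. The examples

Choose a cubic $P$ with three simple zeros in $(0,\sigma)$ and a quadratic $Q$ with two simple zeros in $(\sigma,1)$. Normalize them so that $P(\sigma)=Q(\sigma)=1$. Then
$$R(h)=\frac{P(h)-Q(h)}{1-h/\sigma}$$
is a quadratic polynomial. Writing $Q_i$ and $R_i$ for the coefficients of $h^i$, set
$$\zeta=(Q_2+nR_2)h,\qquad g_1=Q_0+Q_1h+n(R_0+R_1h)+hz.$$
These functions are biaffine. The reduced function $G_1=Q+\nu R$ equals $P$ on $[0,\sigma]$ and $Q$ on $[\sigma,1]$.

Since $P(0)<0<Q(1)$, the equation $\dot h=h(1-h)G_1$ has four linearly stable fixed points. They are $h=0$, the middle zero of $P$, the smaller zero of $Q$, and $h=1$. Lemma 2 turns them into four stable states of one game: complete prevention, partial prevention, collapse with both types present, and collapse with high harvesters alone.

For infinite carrying capacity, let $P$ be quadratic with two simple zeros in $(0,\sigma)$, and let $Q$ be linear with its zero in $(\sigma,1)$. Normalize by $P(\sigma)=Q(\sigma)=-1$. Now $R$ is linear, so $g_1=Q+nR$ is biaffine and does not involve $z$. The linearly stable points are $h=0$, the larger zero of $P$, and $h=1$. Lemma 2 completes the proof. ∎

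## IV. CONCLUSIONS

The bistability reported in Ref. [4] is not the limit of the model. Two types can have four stable states when the carrying capacity is finite, and three when it is infinite. For $\mu$ types the corresponding orders are $\mu^22^\mu$ and $\mu2^\mu$. In contrast to a matrix game, the list of surviving types does not determine the outcome: with finite carrying capacity, one list can be compatible with order $\mu^2$ stable combinations of resource level and population size.

These are worst-case results, and they count linearly stable fixed points only. The many-type examples use widely separated scales, and their states of partial prevention crowd near $n=1$. We make no claim about the sizes of their basins or about typical games. The leading constants in Theorems 1 and 2 remain open. It would also be interesting to know how many of these states stay distinguishable, at a given population size, in the birth–death process from which Ref. [4] derives the model.
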